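\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\DCD}{\mathrm{DCD}}
\newcommand{\eps}{\varepsilon}

\title{The Delay Complexity Lower Bound:\\A Proof from a Single Binary Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaikwad showed that PAC learning from delayed and censored labels
requires $\Omega((d+\log(1/\delta))/(\eta\eps^2))$ samples, where $d$
is the VC dimension and $\eta$ is the fraction of label information
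that survives censoring. We give a short, self-contained proof. It
compares two distributions through one bit, namely whether the learner
comes close to one fixed labeling. The symmetrized relative entropy of
that bit contains both $d$ and $\log(1/\delta)$. There is no packing,
no Fano or Assouad inequality, no entropy estimate, and no second
argument for the confidence term. The constants are explicit, and
$\eta$ is replaced by the probability $q\le\eta$ that a label is
revealed. We also give a short proof of the companion oracle upper
bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A label that arrives after a deadline is lost to the learner. Its
absence may still be informative, because one class may be reported
more slowly than the other. Gaikwad~\cite{gaikwad} measures the
surviving label information by an effective coverage $\eta(W)$ and
calls $d/\eta(W)$ the \emph{Delay Complexity Dimension} (DCD). The
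main theorem of that paper~\cite[Theorem~4]{gaikwad} is the sample
complexity lower bound
\begin{equation}
n\;\ge\;c\,\frac{d+\ln(1/\delta)}{\eta(W)\,\eps^2}.
\label{eq:target}
\end{equation}

The proof sketched there starts from a Varshamov--Gilbert packing. A
three-outcome $\chi^2$ calculation and a two-sided estimate of the
binary entropy relate the pairwise divergences to $\eta(W)$. Fano's
inequality then gives the dimension term, and a second construction
with the Bretagnolle--Huber inequality gives the confidence term. We
ask: \emph{how much of this does the theorem need?}

It needs a binomial tail bound, the triangle inequality, and one use of
data processing. Feed the learner pure noise. There is a labeling that
it approaches with probability at most $e^{-d/8}$. Now tilt the labels
slightly toward that labeling. The learner must approach it with
probability at least $1-\delta$. The log-odds of a single event have
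thus moved by order $d+\ln(1/\delta)$, while each sample contributes
only $O(q\eps^2)$ to the symmetrized relative entropy.

\textbf{Contributions.}
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item \textbf{A short proof.} We prove \eqref{eq:target} for every
$d\ge1$ and over the whole range of channel parameters
in~\cite{gaikwad} (Theorem~\ref{thm:lb}). The learner may be randomized
and improper, and it may know the delay channel.
\item \textbf{Exact parameters.} In the original construction the
prescribed parameters are those of the unperturbed distribution. A
short corollary makes them exact on every hard instance
(Corollary~\ref{cor:exact}).
\item \textbf{The oracle bound.} Jensen's inequality reduces the
companion upper bound to ordinary uniform convergence, with no
censoring factor (Theorem~\ref{thm:ub}).
\end{enumerate}

\subsection{Related Work}
\label{sec:related}

\textbf{Lower bounds for classification.}
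Without censoring, \eqref{eq:target} is the classical agnostic lower
bound~\cite{anthony,ssbd}, and slightly biased labels on a shattered
set are its standard hard instances. The simplest earlier proof known
to us is the mutual-information argument of Arunachalam and de
Wolf~\cite{adw}. All three of these treatments prove the dimension and
confidence terms separately. When only positive labels can be revealed,
Coudray et al.~\cite{coudray} obtain the dependence on the labeling
probability from Assouad's lemma. Gaikwad already observes that $q$ and
$\eta(W)$ agree up to a constant at balanced
labels~\cite[Remark~5]{gaikwad}. We need only the immediate direction
$q\le\eta(W)$.

\textbf{Reduction to one event.}
Duchi and Wainwright~\cite{dw} replace packings by the measure of a
ball. Applying data processing to the success event, against a
reference law, is developed for general $f$-divergences by Chen,
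Guntuboyina, and Zhang~\cite{cgz} and by Gerchinovitz, M\'enard, and
Stoltz~\cite{gms}. Esposito~\cite{esposito} applies it to the minimax
quantiles of Ma, Verchand, and Samworth~\cite{mvs}. Our proof is an
instance of this method.

\textbf{Symmetrized relative entropy.}
Bounding the errors of a test by relative entropy is
classical~\cite{kullback}, and Kim~\cite{kim} uses the symmetrized form
for minimax testing with two prescribed error levels. Bounding that
divergence by an $\ell_1$ distance times a maximal log-likelihood ratio
is familiar from differential privacy~\cite{drv}. We claim none of
these tools as new. Our contribution is their combination, in which one
test yields both terms of \eqref{eq:target} and censoring costs one
triangle inequality.

\section{Setup and the Hard Instances}
\label{sec:setup}

\textbf{Data and observation model.}
We use the model of~\cite{gaikwad}. An example consists of a point
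$X\in\cX$, a label $Y\in\{0,1\}$, and a delay $D\in[0,\infty]$. The
conditional law of $D$ given $(X,Y)$ is the \emph{delay channel}. For a
finite window $W\ge0$, put $A=\mathbf 1\{D\le W\}$ and $Z=(X,A,YA)$. A
learner maps $n$ independent copies of $Z$, possibly with internal
randomness, to a classifier $\hat h:\cX\to\{0,1\}$.

Let $\cH$ have VC dimension $1\le d<\infty$, and let
$R(h)=\Prob(h(X)\ne Y)$. A learner is \emph{$(\eps,\delta)$-PAC on a
family} of distributions if, under each member, its excess risk
$R(\hat h)-\inf_{\cH}R$ exceeds $\eps$ with probability at most
$\delta$.

\textbf{Key quantities.}
Write $H_2$ for the binary entropy in nats. Assuming $H(Y\mid X)>0$,
set
\begin{align*}
q(W)&=\Prob(A=1),\\
I^0_W&=H(Y\mid X)-\E_X H_2\bigl(\Prob(Y{=}1\mid X,A{=}0)\bigr),\\
\eta(W)&=I(Z;Y\mid X)/H(Y\mid X),
\end{align*}
and $\DCD=d/\eta(W)$. The \emph{information ratio} is
$\iota=I^0_W/H(Y\mid X)$. If $\Prob(A=1\mid X)$ is a constant $q$, then
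$H(Y\mid Z)=(1-q)(1-\iota)H(Y\mid X)$, because a revealed label has no
entropy left. In that case
\begin{equation}
\eta(W)=q+(1-q)\iota .
\label{eq:eta}
\end{equation}
For $q<1$, the ratios considered in~\cite{gaikwad} range from $0$ to
\[
\iota_{\max}(q)=1-\frac1{\ln2}\,
H_2\Bigl(\frac12+\frac{\min\{q,1-q\}}{2(1-q)}\Bigr).
\]
For $q=1$ nothing is censored, $\eta(W)=1$, and conditions on $\iota$
are vacuous.

\begin{definition}[Balanced distributions and their tilts]
\label{def:tilt}
Fix a set $S$ of $d$ points shattered by $\cH$. A distribution $P$ is
\emph{balanced} if $X$ is uniform on $S$ and $Y$ is a fair bit
independent of $X$. For $\sigma:S\to\{0,1\}$, its \emph{tilt}
$P_\sigma$ has the same law of $X$ and the same delay channel, but
\[
P_\sigma\bigl(Y=\sigma(x)\mid X=x\bigr)=\tfrac12+2\eps
\qquad(x\in S).
\]
\end{definition}

No single distribution is hard for all learners, since a learner can
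have its optimal classifier built in. A lower bound ``under $P$''
therefore refers to the tilts of $P$. Up to a rescaling of $\eps$,
these are the instances used in the proof in~\cite{gaikwad}.

\textbf{The divergence.}
For laws $Q',Q$ with the same finite support, let
\[
J(Q',Q)=\sum_z\bigl(Q'(z)-Q(z)\bigr)\ln\frac{Q'(z)}{Q(z)},
\]
which is $\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|Q')$. Relative entropy adds
over independent samples and cannot increase under a randomized
map~\cite{cover}. So if a bit computed from $n$ independent samples has
mean $p'$ under $Q'$ and mean $p$ under $Q$, with $p,p'\in(0,1)$, then
\begin{equation}
n\,J(Q',Q)\;\ge\;(p'-p)\ln\frac{p'(1-p)}{p(1-p')}.
\label{eq:dpi}
\end{equation}
The right side is $J$ for the two laws of the bit. This is the only
fact from information theory that the lower bound imports.

\section{Main Results}
\label{sec:results}

Section~\ref{sec:lb} contains the entire proof of \eqref{eq:target}.
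Sections~\ref{sec:exact} and~\ref{sec:ub} are complements to it.

\subsection{The Lower Bound from One Test}
\label{sec:lb}

\begin{theorem}[Delay complexity lower bound]
\label{thm:lb}
For every $q\in(0,1]$ and $\iota\in[0,\iota_{\max}(q)]$ there is a
balanced $P$ with $q(W)=q$, information ratio $\iota$, and
$\eta(W)=q+(1-q)\iota$. For any such $P$, any $0<\eps\le1/8$, and any
$0<\delta<1/2$, a learner that is $(\eps,\delta)$-PAC on the tilts of
$P$ needs
\begin{equation}
n\;\ge\;\frac{(1-2\delta)^2}{2048}\cdot
\frac{d+8\ln(1/\delta)}{q\,\eps^2}
\label{eq:main}
\end{equation}
samples, even if it knows $P$. In particular, for $\delta\le1/4$ and
$c=2^{-13}$,
\[
n\;\ge\;c\,\frac{d+\ln(1/\delta)}{\eta(W)\,\eps^2}
\;\ge\;c\,\frac{\DCD+\ln(1/\delta)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
We realize the parameters as in~\cite{gaikwad}. For
$0\le b\le\min\{q,1-q\}$, reveal the label $0$ with probability $q+b$
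and the label $1$ with probability $q-b$, taking $D=0$ for revealed
labels and $D=\infty$ otherwise. At balanced labels
$\Prob(A=1\mid X)=q$. If $q<1$, a censored label is $1$ with
probability $\frac12+\frac{b}{2(1-q)}$, so the information ratio runs
continuously from $0$ to $\iota_{\max}(q)$ as $b$ grows. With
\eqref{eq:eta}, this gives $P$.

Write $Q$ and $Q_\sigma$ for the laws of $Z$ under $P$ and $P_\sigma$.

\emph{Step 1: one labeling.}
Let $\Delta(h,\sigma)$ count the points of $S$ where $h$ and $\sigma$
differ. Since $S$ is shattered, the excess risk of $h$ under $P_\sigma$
is $4\eps\Delta(h,\sigma)/d$. Success under $P_\sigma$ is therefore the
event
\[
E_\sigma=\{\Delta(\hat h,\sigma)\le d/4\}.
\]
Run the learner on samples from $Q$, and draw $\sigma$ uniformly and
independently. Then $B=\Delta(\hat h,\sigma)$ is
$\mathrm{Bin}(d,\frac12)$. We have $\Prob(B\le d/4)\le\frac12$ by
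symmetry, and Markov's inequality gives
\[
\Prob(B\le d/4)\le3^{d/4}\,\E\,3^{-B}=(16/27)^{d/4}\le e^{-d/8}.
\]
Hence we can fix a $\sigma$ for which $E_\sigma$ has probability
$p\le\min\{\frac12,e^{-d/8}\}$ on samples from $Q$. On samples from
$Q_\sigma$ it has probability $1-r$, where $r\le\delta$.

\emph{Step 2: one observation.}
The density of $P_\sigma$ with respect to $P$ is $1\pm4\eps$, so
\[
|Q_\sigma(z)-Q(z)|\le4\eps\,Q(z)\quad\text{for every }z.
\]
As $4\eps\le\frac12$, the two laws have the same support, and
$|\ln(Q_\sigma/Q)|\le8\eps$ on it. The revealed outcomes have $Q$-mass
$q$, so they contribute at most $4\eps q$ to $\|Q_\sigma-Q\|_1$. The
censored outcomes contribute no more: the law of $X$ is unchanged, so
the change in mass at $(x,0,0)$ is minus the sum of the changes at
$(x,1,0)$ and $(x,1,1)$. Therefore
\[
J(Q_\sigma,Q)\le8\eps\,\|Q_\sigma-Q\|_1\le64\,q\,\eps^2 .
\]

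\emph{Step 3: one bit.}
By the common support, an event is null under both sampling laws or
under neither, so $p,r>0$. Put $g=1-p-r\in[\frac12-\delta,1)$. Weighted
AM--GM gives $1+gu\ge(1-g)+gu\ge u^g$ for $u>0$. Applying
\eqref{eq:dpi} to the indicator of $E_\sigma$, we get
\begin{align*}
64\,n\,q\,\eps^2
&\ge g\ln\frac{(1-p)(1-r)}{pr}
=g\ln\Bigl(1+\frac{g}{pr}\Bigr)\\
&\ge g^2\ln\frac1{pr}
\ge\Bigl(\frac12-\delta\Bigr)^2\Bigl(\frac d8+\ln\frac1\delta\Bigr).
\end{align*}
This is \eqref{eq:main}. The last claim follows from
$q\le\eta(W)\le1$.
\end{proof}

\begin{remark}[Why one test suffices]
\label{rem:why}
Fano's method uses relative entropy from the tilted law to the
reference law. That direction detects $\ln(1/p)$, but it stays bounded
as $r\to0$. The opposite direction detects $\ln(1/r)$, and Step~2
bounds their sum at no extra cost. Step~3 also has no additive loss
like the $\ln2$ in the usual form of Fano's inequality, so small $d$
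needs no separate case. At $q=1$ the argument proves the classical
agnostic lower bound, both terms included.
\end{remark}

\begin{remark}[Range of the parameters]
\label{rem:range}
The condition $\eps\le1/8$ is the one used in~\cite{gaikwad}. An
absolute constant in \eqref{eq:target} requires $\delta$ to be bounded
away from $1/2$. Indeed, for $d=q=1$, copying a single observed label
succeeds with probability $\frac12+2\eps$ on both tilts.
\end{remark}

\subsection{Exact Parameters on Every Instance}
\label{sec:exact}

Tilting the labels under a fixed channel can shift $q(W)$ and $\iota$.
One may instead read \cite[Theorem~4]{gaikwad} as asking that the
distribution on which the learner fails have exactly the prescribed
parameters. That reading follows too, since $\iota$ can be tuned on
labels that the learner never sees. For $q=1$ the tilts already have
$q(W)=\eta(W)=1$.

\begin{corollary}[Exact parameters]
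\label{cor:exact}
Let $q\in(0,1)$, $\iota\in[0,1]$, $0<\eps\le1/8$, and $0<\delta<1/2$.
There is a family of distributions, each with $q(W)=q$, information
ratio $\iota$, and $\eta(W)=q+(1-q)\iota$, on which every
$(\eps,\delta)$-PAC learner satisfies \eqref{eq:main}.
\end{corollary}

\begin{proof}
Take the balanced $P$ with $b=0$, so that $A$ is independent of $(X,Y)$
under every tilt. Let $s=\frac12+2\eps$ and $t\in[s,1]$. Obtain
$P'_\sigma$ from $P_\sigma$ by redrawing each censored label to equal
$\sigma(X)$ with probability $t$. At each point the label now agrees
with $\sigma$ with probability $m=qs+(1-q)t\in[s,1)$. The information
ratio is $1-H_2(t)/H_2(m)$ for every $\sigma$. It is continuous in $t$,
equals $0$ at $t=s$, and equals $1$ at $t=1$. Choose $t$ so that it
equals $\iota$, and read $\eta(W)$ from \eqref{eq:eta}.

The law of $Z$ has not changed, and the excess risk of any $h$ is now
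$(2m-1)\Delta(h,\sigma)/d\ge4\eps\Delta(h,\sigma)/d$. A learner that is
PAC on $\{P'_\sigma\}$ is thus PAC on $\{P_\sigma\}$, and
Theorem~\ref{thm:lb} applies.
\end{proof}

In this family, unlike that of Theorem~\ref{thm:lb}, the delay channel
may depend on $\sigma$ and is not given to the learner.

\subsection{The Oracle Upper Bound}
\label{sec:ub}

The companion result~\cite[Theorem~7]{gaikwad} concerns a learner with
additional information.

\begin{assumption}[Posterior oracle]
\label{ass:oracle}
The function $\hat Y(x,a)=\E[Y\mid X{=}x,A{=}a]$ is given to the
learner.
\end{assumption}

Pseudo-label ERM minimizes $\sum_j(h(X_j)-\hat Y_j)^2$ over $h\in\cH$,
where $\hat Y_j=\hat Y(X_j,A_j)$. We use two standard facts, under the
usual measurability conventions. First, the fully labeled empirical
risk $R_n(h)=\frac1n\sum_j|h(X_j)-Y_j|$ satisfies
$\E\sup_{\cH}|R_n-R|\le C\sqrt{d/n}$ for an absolute constant $C$
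\cite[Sections~8.3--8.4]{vershynin}. Second, suppose that $U$ is a
function of $n$ independent variables and that changing any one of them
moves $U$ by at most $1/n$. Then $\Prob(U>\E U+u)\le e^{-2nu^2}$ for
$u>0$~\cite{mcdiarmid}.

\begin{theorem}[Oracle ERM without a censoring factor]
\label{thm:ub}
Under Assumption~\ref{ass:oracle}, for every distribution and every
$\delta\in(0,1)$, pseudo-label ERM satisfies
\[
R(\hat h)-\inf_{\cH}R\le
2C\sqrt{\frac dn}+\sqrt{\frac{2\ln(1/\delta)}{n}}
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
For $v\in\{0,1\}$ and $y\in[0,1]$ we have $(v-y)^2=|v-y|-y(1-y)$. So
$\hat h$ minimizes $\tilde R_n(h)=\frac1n\sum_j|h(X_j)-\hat Y_j|$, and
its excess risk is at most $2U$, where $U=\sup_{\cH}|\tilde R_n-R|$.
Since $|v-y|$ is affine in $y\in[0,1]$,
\[
\tilde R_n(h)=\E\bigl[R_n(h)\mid(X_j,A_j)_{j\le n}\bigr].
\]
Jensen's inequality gives $\E U\le\E\sup_{\cH}|R_n-R|\le C\sqrt{d/n}$.
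One example moves $U$ by at most $1/n$, so the second fact with
$u=\sqrt{\ln(1/\delta)/(2n)}$ finishes the proof.
\end{proof}

Since $d\le d/q(W)$, this implies the bound of~\cite{gaikwad}, which
has order $\sqrt{(d/q(W)+\ln(1/\delta))/n}$ up to logarithmic factors.

\begin{remark}[The two bounds concern different learners]
\label{rem:oracle}
Theorem~\ref{thm:ub} does not contradict Theorem~\ref{thm:lb}, because
the oracle depends on the unknown tilt. For $b=0$ it reveals $\sigma$
outright. The distinction matters for the $O(\sqrt{\DCD/n})$ rate
conjectured in~\cite[Remark~8]{gaikwad}. With the oracle, that rate
follows from Theorem~\ref{thm:ub}, since $d\le\DCD$. From the
observations alone it cannot hold uniformly over distributions.
Corollary~\ref{cor:exact} with $\iota=1$ has $\DCD=d$, yet it requires
$\Omega(d/(q\eps^2))$ samples for arbitrarily small $q$.
\end{remark}

\section{Discussion and Open Questions}
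\label{sec:discussion}

The lower bound uses very little about delays. A tilt changes each
probability by a factor $1+O(\eps)$, and it moves only $O(q\eps)$ of
the observable mass. The product of these two quantities bounds the
information in a sample. Entropy is needed only to define $\eta(W)$ and
to realize the prescribed parameters.

Two questions are not addressed here. First, what is the best constant
in \eqref{eq:main}? We have chosen brevity over sharpness. Second,
which quantity governs the sample complexity at unbalanced labels when
the delay channel is known but the posterior is not? That model lies
between the two cases of Remark~\ref{rem:oracle}.

\end{document}
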